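# Kinetic Interacting Particle Langevin Monte Carlo with a Frictionless Parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

Kinetic interacting particle Langevin methods estimate the parameter of a latent variable model by giving it momentum, friction and a matched noise. This paper asks whether the friction and the noise are needed. We let the parameter follow Newton's law, so that it can lose energy only through the latent particles. The stationary distribution is unchanged. For strongly log-concave posteriors, we prove that the parameter approaches the maximum marginal likelihood estimate exponentially fast, at a rate independent of the number of particles, if and only if its undamped motion is observable through the posterior. Under this condition, we obtain nonasymptotic bounds for the diffusion and for an explicit discretisation, with the same dependence on dimension and accuracy as the damped method. The rate is at least of order $b^4$, where $b$ is the observability constant, and the exponent $4$ is optimal. The proofs use two derivatives of the log-likelihood and no bracket condition.

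## 1 Introduction

Latent variable models explain data through quantities that are never measured. Such a model is a joint density $p_\theta(x,y)$, with parameter $\theta\in\mathbb R^{d_\theta}$, latent variable $x\in\mathbb R^{d_x}$ and fixed data $y$. Maximum marginal likelihood estimation (MMLE) seeks

$$
\theta_\star\in\operatorname*{argmin}_\theta\kappa(\theta),\qquad \kappa(\theta)=-\log\int e^{-U(\theta,x)}\,\mathrm dx,\qquad U(\theta,x)=-\log p_\theta(x,y).
$$

The classical solution is the EM algorithm [1], whose expectation step is often approximated by a Langevin chain [2]. Particle gradient descent [3] replaces this inner loop by $N$ particles that move together with the parameter. Adding noise of size $N^{-1/2}$ to the parameter makes its stationary law proportional to $p_\theta(y)^N$ [4].

Both constructions have kinetic versions. Lim et al. [5] give the parameter momentum and friction. Valsecchi Oliva and Akyildiz [6] add the noise that balances this friction. The result is the kinetic interacting particle Langevin diffusion (KIPLD), which again has the stationary marginal $p_\theta(y)^N$.

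The balance can also be restored by removing the friction. The parameter update is then free of noise and the stationary law is still exact, but nothing in the update slows the parameter down. Can the latent particles alone bring it to rest at $\theta_\star$?

**Contributions.** We determine when they can, and how quickly.

**(C1)** We introduce the frictionless diffusion KIPLD0 and an observability condition with constant $b$. Under this condition, the mean-field free energy decays at a dimension-free rate of order $b^4$ (Proposition 2).

**(C2)** We bound the error of KIPLD0 and of its discretisation KIPLMC0, for every $N\ge1$ and uniformly in time (Theorem 1). Accuracy $\varepsilon$ needs $\mathcal O(d_\theta\varepsilon^{-2})$ particles and $\widetilde{\mathcal O}(\sqrt{d_x}\,\varepsilon^{-1})$ steps. For large $N$, the law of the KIPLD0 parameter also converges to $p_\theta(y)^N$ at a rate independent of $N$ (Theorem 2).

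**(C3)** We prove that observability is necessary (Theorem 3). A uniformly positive missing information does not suffice.

**(C4)** We construct strongly log-concave models whose rate is $\mathcal O(b^4)$ (Theorem 4). The scalar Gaussian model would suggest $b^2$.

**Relations to existing work.** The analyses in [5, 6] have positive friction on the parameter. The general theory of Zhang and Akyildiz [7] assumes contraction in a quadratic norm that is block diagonal in the optimiser and the sampler. This fails for KIPLD0 in every model, because the optimiser's vector field is divergence free. Sharrock and Akyildiz [8] remove the lag between the particles and the posterior. Here that lag is the only source of damping.

That a heat bath induces friction is classical [9], and KIPLD0 is an oscillator network with thermostats on only some vertices. Linear systems of this kind are characterised by a rank condition [10]. Nonlinear results use pointwise commutator conditions [11], nondegeneracy and homogeneity at infinity without explicit rates [12], or perturbations of harmonic chains [13, 14]. For linear equations, the equivalence of observability and stabilisation is due to Haraux [15]; see [16] for control conditions in linear kinetic theory. To our knowledge, neither a necessary and sufficient condition nor the sharp dependence of the rate on it was known for the nonlinear system studied here.

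Section 2 gives background and Section 3 defines the method. Section 4 states the results and Section 5 treats examples. Proofs are in the appendix.

#### Notation

We write $|\cdot|$ for the Euclidean norm, $W_2$ for the Wasserstein-2 distance and $\mathrm{KL}$ for relative entropy. The posterior is $q_\theta\propto e^{-U(\theta,\cdot)}$, and $\mathcal N$ is the standard Gaussian law on $\mathbb R^{d_x}$. We set $\nu_\theta=q_\theta\otimes\mathcal N$ and $\nu_\star=\nu_{\theta_\star}$. The position marginal of a law $\rho$ on $\mathbb R^{2d_x}$ is $\rho^x$. The notation $\widetilde{\mathcal O}$ hides logarithms.

## 2 Technical Background

### 2.1 Kinetic particle systems for MMLE

Let $w$ be the velocity of the parameter and $Z^i=(X^i,V^i)$ the state of particle $i$. Consider

$$
\begin{aligned}
\mathrm d\theta_t&=w_t\,\mathrm dt,&\mathrm dw_t&=-\gamma_\theta w_t\,\mathrm dt-\frac1N\sum_{i=1}^N\nabla_\theta U(\theta_t,X_t^i)\,\mathrm dt+\sigma_\theta\,\mathrm dB_t^0,\\
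\mathrm dX_t^i&=V_t^i\,\mathrm dt,&\mathrm dV_t^i&=-\gamma V_t^i\,\mathrm dt-\nabla_xU(\theta_t,X_t^i)\,\mathrm dt+\sqrt{2\gamma}\,\mathrm dB_t^i,
\end{aligned}\tag{1}
$$

with independent Brownian motions. The system of [5], with unit masses, has $\gamma_\theta>0$ and $\sigma_\theta=0$. The KIPLD has $\gamma_\theta=\gamma$ and $\sigma_\theta^2=2\gamma/N$, and it preserves

$$
\pi_N\propto\exp\Big(-\frac N2|w|^2-\sum_{i=1}^N\Big[U(\theta,x_i)+\frac12|v_i|^2\Big]\Big).
$$

Differentiating $\mathbb E|w_t|^2$ shows that $\pi_N$ can be stationary for (1) only if $\sigma_\theta^2=2\gamma_\theta/N$.

### 2.2 Observability and damping

Let $H$ be positive definite. The linear system $\ddot u+B^\top B\dot u+Hu=0$ is exponentially stable if and only if, for some $T$, the integral $\int_0^T|B\dot u|^2\,\mathrm dt$ controls the energy of every solution of the *undamped* equation [15].

In our problem the undamped equation is the *marginal flow*

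$$
\ddot\vartheta_t=-\nabla\kappa(\vartheta_t),\tag{2}
$$

and the observed quantity will be the posterior $q_{\vartheta_t}$.

## 3 The Frictionless Particle System

Setting $\gamma_\theta=\sigma_\theta=0$ in (1) gives

$$
\begin{aligned}
\ddot\theta_t&=-\frac1N\sum_{i=1}^N\nabla_\theta U(\theta_t,X_t^i),\\
\mathrm dX_t^i&=V_t^i\,\mathrm dt,\qquad \mathrm dV_t^i=-\gamma V_t^i\,\mathrm dt-\nabla_xU(\theta_t,X_t^i)\,\mathrm dt+\sqrt{2\gamma}\,\mathrm dB_t^i.
\end{aligned}\tag{KIPLD0}
$$

This is the only member of (1) without parameter noise that can preserve $\pi_N$.

### 3.1 Exponential integrator (KIPLMC0)

As in the KIPLMC1 scheme of [6], we freeze the gradients over each step of length $\eta$ and integrate exactly. Put $\psi_0^t=e^{-\gamma t}$ and $\psi_{j+1}^t=\int_0^t\psi_j^s\,\mathrm ds$. For $t\in\{0,\eta,2\eta,\dots\}$, compute $F^\theta=N^{-1}\sum_i\nabla_\theta U(\theta_t,X_t^i)$ and $F^i=\nabla_xU(\theta_t,X_t^i)$, and set

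$$
\begin{aligned}
\theta_{t+\eta}&=\theta_t+\eta w_t-\tfrac12\eta^2F^\theta,\qquad w_{t+\eta}=w_t-\eta F^\theta,\\
X^i_{t+\eta}&=X_t^i+\psi_1^\eta V_t^i-\psi_2^\eta F^i+\sqrt{2\gamma}\int_0^\eta\psi_1^{\eta-s}\,\mathrm dB^i_{t+s},\\
V^i_{t+\eta}&=\psi_0^\eta V_t^i-\psi_1^\eta F^i+\sqrt{2\gamma}\int_0^\eta\psi_0^{\eta-s}\,\mathrm dB^i_{t+s}.
\end{aligned}\tag{KIPLMC0}
$$

Between grid points we use the natural interpolation, which is KIPLD0 with all gradients evaluated at $t_-=\eta\lfloor t/\eta\rfloor$. The case $\eta=0$, with $t_-=t$, denotes the diffusion.

## 4 Nonasymptotic Analysis

### 4.1 Assumptions

**A1.** The potential $U$ is $C^2$. For some $\mu>0$, we have $\nabla_x^2U\succeq\mu I$ and $\kappa(\theta)-\kappa(\theta_\star)\ge\frac\mu2|\theta-\theta_\star|^2$.

**A2.** The gradient $\nabla U$ is $L$-Lipschitz.

Joint $\mu$-strong convexity of $U$, assumed in [6], implies A1. As there, we take $\gamma\ge\sqrt{\mu+L}$ throughout.

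**A3 (Observability).** There are $T\ge1$ and $b\in(0,1]$ such that every solution of (2) satisfies

$$
\int_0^T\!\!\int_0^TW_2^2(q_{\vartheta_s},q_{\vartheta_t})\,\mathrm ds\,\mathrm dt\ \ge\ b^2\big(|\vartheta_0-\theta_\star|^2+|\dot\vartheta_0|^2\big).
$$

Thus an undamped oscillation must move the posterior in proportion to its amplitude. The condition involves neither $N$ nor $\gamma$.

Constants $C,c>0$ depend only on $\mu,L,\gamma,T$. Constants $K$ may depend on the whole model and on $\gamma$, but not on $N$ or $t$. Both may change from line to line.

### 4.2 The proof strategy

We first show that any deterministic path which nearly solves the mean-field equation approaches $\theta_\star$. If little free energy is dissipated over a time window, the particle law barely moves. A law that barely moves must be close to the current posterior, so the posterior barely moves either. By A3, the parameter then has little energy.

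We next apply this statement to the random path of the algorithm. That path depends on the particle noise, so the law of large numbers does not apply directly. We bound the Monte Carlo error simultaneously over all paths in terms of their Sobolev norm. The resulting term can be absorbed, as can the discretisation error.

### 4.3 Convergence bounds

#### 4.3.1 The stationary measure

**Proposition 1.** *Under A1 and A2, $\pi_N$ is stationary for KIPLD0. Its $\theta$-marginal is $\pi_\Theta\propto p_\theta(y)^N$.*

*Proof.* See Appendix B.1. ∎

#### 4.3.2 Decay of the free energy

Let $(\theta_t)$ be a deterministic $C^1$ path whose derivative $w_t$ is locally Lipschitz. Let $\rho_t$ be the law of the particle that it drives,

$$
\mathrm dX_t=V_t\,\mathrm dt,\qquad\mathrm dV_t=-\gamma V_t\,\mathrm dt-\nabla_xU(\theta_t,X_t)\,\mathrm dt+\sqrt{2\gamma}\,\mathrm dB_t.\tag{3}
$$

Define the residual, and the free energy of [5], by

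$$
e_t=\ddot\theta_t+\int\nabla_\theta U(\theta_t,x)\,\mathrm d\rho_t,\qquad
\mathcal F_t=\kappa(\theta_t)-\kappa(\theta_\star)+\tfrac12|w_t|^2+\mathrm{KL}(\rho_t|\nu_{\theta_t}).
$$

The *mean-field system* is the case $e\equiv0$.

**Proposition 2.** *Assume A1–A3 and $\mathcal F_0<\infty$. With $\lambda=cb^4$, for all $t\ge0$,*

$$
\mathcal F_t\le Ce^{-\lambda t}\mathcal F_0+\frac C\lambda\int_0^te^{-\lambda(t-s)}|e_s|^2\,\mathrm ds.
$$

*Proof.* See Appendix B.2. ∎

#### 4.3.3 Nonasymptotic analysis of KIPLD0 and KIPLMC0

Let the initial state be square integrable and independent of the Brownian motions. Set

$$
R_0^2=\inf\,\mathbb E\Big[|\theta_0-\theta_\star|^2+|w_0|^2+\frac1N\sum_{i=1}^N|Z_0^i-\bar Z_0^i|^2\Big],
$$

where the infimum is over couplings with $(\bar Z_0^i)_{i\le N}\sim\nu_\star^{\otimes N}$.

**Theorem 1.** *Assume A1–A3 and $0\le\eta\le cb^4$. For every $N\ge1$ and $t\ge0$,*

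$$
\mathbb E\big[|\theta_t-\theta_\star|^2\big]^{1/2}\le\frac C{b^4}\Big(R_0e^{-cb^4t}+\eta\sqrt{d_x}\Big)+\frac C{b^8}\sqrt{\frac{d_\theta}N}.
$$

*Proof.* See Appendix B.3. ∎

Fix $\mu,L,\gamma,T,b$. Choosing $N\asymp d_\theta\varepsilon^{-2}$ and $\eta\asymp\varepsilon d_x^{-1/2}$ gives error $\varepsilon$ after $\widetilde{\mathcal O}(\sqrt{d_x}\,\varepsilon^{-1})$ steps. These are the orders proved for KIPLMC1 in [6], now without friction or noise on the parameter.

#### 4.3.4 Convergence to the stationary measure

For a state $z=(\theta,w,z^1,\dots,z^N)$, let $\|z\|_N^2=|\theta|^2+|w|^2+N^{-1}\sum_i|z^i|^2$.

**Theorem 2.** *Assume A1–A3. There are $N_0,K,p,\lambda_0>0$, depending only on $U$ and $\gamma$, such that KIPLD0 started from any $z$ satisfies*

$$
W_2(\mathrm{Law}(\theta_t),\pi_\Theta)\le K(1+\|z\|_N)^pe^{-\lambda_0t}\qquad(N\ge N_0,\ t\ge0).
$$

*Proof.* See Appendix B.4. ∎

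**Remark 1.** If $U$ is jointly $\mu$-strongly convex, then $W_2(\pi_\Theta,\delta_{\theta_\star})\le\sqrt{d_\theta/(\mu N)}$ by [6, Proposition 2]. For $N\ge N_0$, the limiting error of the diffusion therefore carries no factor of $b$.

### 4.4 Lower bounds

Say that KIPLD0 *converges at rate* $\lambda>0$ if there is a constant $K$ such that

$$
\limsup_{N\to\infty}\mathbb E\big[|\theta_t-\theta_\star|^2\big]^{1/2}\le Ke^{-\lambda t}\big(|\theta_0-\theta_\star|+|w_0|+W_2(\rho_0,\nu_\star)\big)\tag{4}
$$

for all $t$, all deterministic $(\theta_0,w_0)$, and i.i.d. initial particles of any square-integrable law $\rho_0$. Theorem 1 gives the rate $cb^4$.

**Theorem 3.** *Under A1 and A2, KIPLD0 converges at some positive rate if and only if A3 holds.*

*Proof.* See Appendix B.5. ∎

**Theorem 4.** *Let $d_\theta=2$, $d_x=4$ and $\gamma=2$. There are smooth potentials $U_k$ with $\frac12I\preceq\nabla^2U_k\preceq\frac32I$, satisfying A3 with $T=2\pi$ and constants $b_k\to0$, for which every rate of convergence is at most $Cb_k^4$.*

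*Proof.* See Appendix B.6. ∎

**Remark 2.** For $U=\frac12(\theta^2+x^2)-\beta\theta x$ and $\gamma=2$, the means have characteristic equation $(z^2+1)(z+1)^2=\beta^2$. As $\beta\to0$, the rate is asymptotic to $\beta^2/4$, while $b\asymp\beta$. In Theorem 4, the posterior instead oscillates with relative amplitude $b$ at frequency $1/b$. Inertia limits the particles' response to relative speed $b^2$, so they dissipate at rate $b^4$.

## 5 Examples

**Proposition 3.** *Suppose that $U$ is $C^2$, jointly $\mu$-strongly convex and satisfies A2.*

1. *If $W_2(q_\theta,q_{\theta'})\ge\beta|\theta-\theta'|$ for some $\beta>0$ and all $\theta,\theta'$, then A3 holds with $T=1$ and $b=c\beta$.*
2. *If $U=f(x)+g(\theta)-\langle B\theta,x\rangle$ with $B$ injective, then part 1 applies with $\beta=\sigma_{\min}(B)/L$.*
3. *If $U$ is quadratic, then A3 holds if and only if no eigenvector of $\nabla^2\kappa$ lies in the kernel of $\nabla^2_{x\theta}U$.*

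*Proof.* See Appendix B.7. ∎

### 5.1 Unknown prior means

Part 2 covers a Gaussian prior with unknown mean, a smooth log-concave likelihood and a quadratic penalty on $\theta$. This includes the logistic regression models of [6], regularised as suggested there.

### 5.2 Gaussian models

Part 3 recovers the linear rank condition [10]. It shows that one latent coordinate can damp any number of parameters.

Removing the friction can also speed up convergence. Take $U=\frac12\alpha^4\theta^2+\frac12(x-\alpha\theta)^2$ and $\gamma=2$, and let $\alpha\to0$. The mean of KIPLD converges at a rate asymptotic to $\alpha^4/2$. For KIPLD0, the characteristic equation is $(z^2+\alpha^4+\alpha^2)(z+1)^2=\alpha^2$. Two roots tend to $-1$. Substituting $z=\alpha^2\zeta$ gives $(\zeta+1)^2=0$ in the limit, so the rate is asymptotic to $\alpha^2$.

### 5.3 Missing information is not enough

The potential $U=\frac12(\theta^2+x^2)+\frac14\cos(\theta-x)$ is strongly convex and satisfies A2. Its missing information $\mathrm{Var}_{q_\theta}(\partial_\theta U)$ is positive, continuous and periodic, hence bounded below. However, $q_\theta$ is also periodic in $\theta$, so the left side of A3 is bounded for each $T$. By Theorem 3, KIPLD0 has no positive rate.

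## 6 Conclusions

The latent particles can replace the friction and noise of the parameter exactly when the marginal flow is observable through the posterior. The worst-case rate is the fourth power of the observability constant.

We have not optimised the powers of $b$ in the prefactors of Theorem 1, and the constants in Theorem 2 are not explicit. Small particle friction and multimodal posteriors are not covered, because our proof uses contraction of a single particle.

## References

[1] A. Dempster, N. Laird, D. Rubin. Maximum likelihood from incomplete data via the EM algorithm. *J. R. Stat. Soc. B* 39, 1977.

[2] V. De Bortoli, A. Durmus, M. Pereyra, A. Vidal. Efficient stochastic optimisation by unadjusted Langevin Monte Carlo. *Stat. Comput.* 31, 2021.

[3] J. Kuntz, J. N. Lim, A. Johansen. Particle algorithms for maximum likelihood training of latent variable models. *AISTATS*, 2023.

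[4] Ö. D. Akyildiz, F. Crucinio, M. Girolami, T. Johnston, S. Sabanis. Interacting particle Langevin algorithm for maximum marginal likelihood estimation. *ESAIM Probab. Stat.*, 2025.

[5] J. N. Lim, J. Kuntz, S. Power, A. Johansen. Momentum particle maximum likelihood. *ICML*, 2024.

[6] P. F. Valsecchi Oliva, Ö. D. Akyildiz. Kinetic interacting particle Langevin Monte Carlo. arXiv:2407.05790.

[7] J. J. Zhang, Ö. D. Akyildiz. Particle-based generalised stochastic optimisation. arXiv:2608.02844.

[8] L. Sharrock, Ö. D. Akyildiz. Posterior connections: a geometric framework for maximum marginal likelihood estimation. arXiv:2612.07249.

[9] R. Zwanzig. Nonlinear generalized Langevin equations. *J. Stat. Phys.* 9, 1973.

[10] A. Arnold, J. Erb. Sharp entropy decay for hypocoercive and non-symmetric Fokker–Planck equations with linear drift. arXiv:1409.5425.

[11] C. Villani. Hypocoercivity. *Mem. Amer. Math. Soc.* 202, 2009.

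[12] N. Cuneo, J.-P. Eckmann, M. Hairer, L. Rey-Bellet. Non-equilibrium steady states for networks of oscillators. *Electron. J. Probab.* 23, 2018.

[13] A. Menegaki. Quantitative rates of convergence to non-equilibrium steady state for a weakly anharmonic chain of oscillators. *J. Stat. Phys.* 181, 2020.

[14] J. Lu. Log-Sobolev inequalities for boundary-driven anharmonic chains. arXiv:2607.13953.

[15] A. Haraux. Une remarque sur la stabilisation de certains systèmes du deuxième ordre en temps. *Portugal. Math.* 46, 1989.

[16] H. Dietert, F. Hérau, H. Hutridurga, C. Mouhot. Quantitative geometric control in linear kinetic theory. Preprint, 2022.

[17] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[18] L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2008.

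[19] A. Dalalyan, L. Riou-Durand. On sampling from a log-concave density using kinetic Langevin diffusions. *Bernoulli* 26, 2020.

[20] O. Catoni, I. Giulini. Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747.

[21] E. Aurell, K. Gawędzki, C. Mejía-Monasterio, R. Mohayaee, P. Muratore-Ginanneschi. Refined second law of thermodynamics for fast random processes. *J. Stat. Phys.* 147, 2012.

[22] A. Guillin, F.-Y. Wang. Degenerate Fokker–Planck equations: Bismut formula, gradient estimate and Harnack inequality. *J. Differential Equations* 253, 2012.

[23] M. Hairer, J. Mattingly. Spectral gaps in Wasserstein distances and the 2D stochastic Navier–Stokes equations. *Ann. Probab.* 36, 2008.

# Appendix

Throughout, we normalise $\theta_\star=0$ and $\kappa(0)=0$. We write $a=\mu/\gamma$ and $r_t^2=|\theta_t|^2+|w_t|^2$.

## A Preliminary results

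We use four standard facts.

- **(F1)** Let $\nu\propto e^{-V}$ with $\nabla^2V\succeq mI$. Then $\frac m2W_2^2(\rho,\nu)\le\mathrm{KL}(\rho|\nu)\le\frac1{2m}\int|\nabla\log\frac{\mathrm d\rho}{\mathrm d\nu}|^2\mathrm d\rho$. Every 1-Lipschitz $f$ satisfies $\int e^{s(f-\nu f)}\mathrm d\nu\le e^{s^2/(2m)}$ [17]. The last bound also holds, with $m=1$, for Brownian functionals that are 1-Lipschitz along Cameron–Martin shifts.
- **(F2)** If a weakly continuous curve of square-integrable laws solves $\partial_t\rho_t+\nabla\cdot(\rho_tj_t)=0$, then $W_2(\rho_s,\rho_t)\le\int_s^t\|j_u\|_{L^2(\rho_u)}\mathrm du$ [18, Theorem 8.3.1].
- **(F3)** For $f\ge0$, we have $\int f\,\mathrm d\rho\le\mathrm{KL}(\rho|\nu)+\log\int e^f\mathrm d\nu$.
- **(F4)** Add a bounded adapted drift $u_t$ to the velocity in (3). By Girsanov's theorem, the new path law has entropy at most $\frac1{4\gamma}\mathbb E\int|u_t|^2\mathrm dt$ relative to the old one.

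By (F1) and A2,

$$
\mathrm{KL}(q_\theta|q_{\theta'})\le\frac{L^2}{2\mu}|\theta-\theta'|^2,\qquad W_2(q_\theta,q_{\theta'})\le\frac L\mu|\theta-\theta'|.\tag{5}
$$

Hence $\nabla\kappa(\theta)=\int\nabla_\theta U\,\mathrm dq_\theta$ is $C$-Lipschitz, and $c|\theta|^2\le\kappa(\theta)\le C|\theta|^2$.

The first lemma is the contraction estimate of [19], with a forcing term. Put $|(x,v)|_\gamma^2=|v+\gamma x|^2+|v|^2$. This norm is equivalent to the Euclidean one, and we write $W_\gamma$ for the associated Wasserstein-2 distance.

**Lemma A.1 (Contraction).** *If $\dot x=v$ and $\dot v=-\gamma v-H_tx+f_t$, with $H_t$ symmetric and $\mu I\preceq H_t\preceq LI$, then*

$$
|(x_t,v_t)|_\gamma\le e^{-at}|(x_0,v_0)|_\gamma+\sqrt2\int_0^te^{-a(t-s)}|f_s|\,\mathrm ds.
$$

*Proof.* With $p=v+\gamma x$,

$$
\tfrac12\tfrac{\mathrm d}{\mathrm dt}(|p|^2+|v|^2)=-\gamma^{-1}\langle p,H_tp\rangle-\langle v,(\gamma-\gamma^{-1}H_t)v\rangle+\langle p+v,f_t\rangle.
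$$

Since $\gamma^2\ge\mu+L$, the quadratic terms sum to at most $-a(|p|^2+|v|^2)$. Apply Grönwall's lemma. ∎

The lemma applies to the difference of two solutions of (3) with the same Brownian motion. If their driving paths are $\theta$ and $\theta'$, then $|f_t|\le L|\theta_t-\theta_t'|$.

**Lemma A.2 (Dissipation).** *In the setting of Section 4.3.2, let $\mathcal F_0<\infty$ and $h_t^2=\mathrm{KL}(\rho_t|\rho_t^x\otimes\mathcal N)$. For $s\le t$,*

$$
\mathcal F_t+2\gamma\int_s^th_u^2\,\mathrm du\le\mathcal F_s+\int_s^t\langle w_u,e_u\rangle\,\mathrm du.
$$

*Proof.* Up to a constant,

$$
\mathcal G(\theta,\rho):=\kappa(\theta)+\mathrm{KL}(\rho|\nu_\theta)=\int\big(U(\theta,x)+\tfrac12|v|^2\big)\mathrm d\rho+\int\rho\log\rho.
$$

Take a grid $(t_j)$ of mesh $\delta$ on $[s,t]$. Starting from $\rho^0=\rho_s$, pass from $(\theta_{t_j},\rho^j)$ to $(\theta_{t_{j+1}},\rho^{j+1})$ in three moves.

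1. Run the Ornstein–Uhlenbeck part of (3) for time $\delta$. This fixes the position marginal and multiplies the conditional relative entropy of the velocity by at most $e^{-2\gamma\delta}$. Thus $\mathcal G$ drops by at least $(1-e^{-2\gamma\delta})\mathrm{KL}(\rho^j|(\rho^j)^x\otimes\mathcal N)$.
2. Run the Hamiltonian flow of $U(\theta_{t_j},\cdot)$ for time $\delta$. This leaves $\mathcal G$ unchanged.
3. Update the parameter. This adds $\int[U(\theta_{t_{j+1}},x)-U(\theta_{t_j},x)]\,\mathrm d\rho^{j+1}$.

The coefficients are globally Lipschitz, so $\max_jW_2(\rho^j,\rho_{t_j})\to0$ as $\delta\to0$. Sum over $j$. Joint lower semicontinuity of relative entropy and Fatou's lemma give

$$
\mathcal G(\theta_t,\rho_t)+2\gamma\int_s^th_u^2\,\mathrm du\le\mathcal G(\theta_s,\rho_s)+\int_s^t\Big\langle w_u,\int\nabla_\theta U(\theta_u,x)\,\mathrm d\rho_u\Big\rangle\mathrm du.
$$

Adding the change in $\frac12|w|^2$ proves the claim. ∎

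Since the noise is additive, (3) can be solved pathwise for every continuous path $\theta$. Let $\bar Z^i[\theta]=(\bar X^i[\theta],\bar V^i[\theta])$ be the solution driven by $B^i$, from i.i.d. initial values $\bar Z_0^i\sim\nu_\star$. For each fixed path, let $\rho_t[\theta]$ be its law at time $t$, and put

$$
G_t(\theta)=\frac1N\sum_{i=1}^N\nabla_\theta U(\theta_t,\bar X_t^i[\theta])-\int\nabla_\theta U(\theta_t,x)\,\mathrm d\rho_t[\theta].
$$

The next proof adapts the Gaussian perturbation method of PAC-Bayesian analysis [20] to paths.

**Lemma A.3 (Fluctuations).** *Let $\theta$ be a random $C^1$ path, depending arbitrarily on $(\bar Z_0^i,B^i)_{i\le N}$. For $\delta\in(0,1]$,*

$$
\mathbb E|G_t(\theta)|^2\le\delta^2\,\mathbb EQ_t(\theta)+\frac{Cd_\theta}{\delta^2N},\qquad Q_t(\theta)=|\theta_t|^2+\int_0^te^{-a(t-s)}|\dot\theta_s|^2\,\mathrm ds.
$$

*Proof.* First let $\theta$ be deterministic and continuous. By Lemma A.1, $\bar X_t^i[\theta]$ is $C$-Lipschitz in $\bar Z_0^i$ and along Cameron–Martin shifts of $B^i$. By (F1) and independence, $\mathbb Ee^{\langle u,G_t(\theta)\rangle}\le e^{C|u|^2/N}$ for all $u\in\mathbb R^{d_\theta}$. Averaging over a centred Gaussian $u$ of covariance $2cNI$, with $c$ small, gives

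$$
\mathbb E\exp\big(cN|G_t(\theta)|^2\big)\le2^{d_\theta/2}.\tag{6}
$$

Lemma A.1 also gives, for all continuous paths,

$$
|G_t(\theta)-G_t(\theta')|\le C|\theta_t-\theta_t'|+C\int_0^te^{-a(t-s)}|\theta_s-\theta_s'|\,\mathrm ds.\tag{7}
$$

Let $Y_s=\xi+\int_s^te^{a(t-u)/2}\mathrm dB'_u$, where $\xi$ and $B'$ are a new standard Gaussian vector and Brownian motion in $\mathbb R^{d_\theta}$. Then $\mathbb E|Y_s|^2\le Cd_\theta e^{a(t-s)}$. For $\sigma>0$, (7) yields

$$
|G_t(\theta)|^2\le2\,\mathbb E_Y|G_t(\theta+\sigma Y)|^2+C\sigma^2d_\theta.
$$

By the Cameron–Martin formula, the law of $\theta+\sigma Y$ has entropy $Q_t(\theta)/(2\sigma^2)$ relative to that of $\sigma Y$. For every realisation of the particle noise and every $C^1$ path, (F3) therefore gives

$$
cN\,\mathbb E_Y|G_t(\theta+\sigma Y)|^2\le\frac{Q_t(\theta)}{2\sigma^2}+\log\mathbb E_Y\exp\big(cN|G_t(\sigma Y)|^2\big).
$$

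The last term does not involve $\theta$. Its expectation is at most $d_\theta$, by Jensen's inequality and (6). Substituting the random path, we obtain

$$
\mathbb E|G_t(\theta)|^2\le\frac{C\,\mathbb EQ_t(\theta)}{\sigma^2N}+\frac{Cd_\theta}N+C\sigma^2d_\theta.
$$

Take $\sigma^2=C/(\delta^2N)$. ∎

## B Proofs of main results

### B.1 Proof of Proposition 1

The generator is the sum of a Hamiltonian part, in which $\theta$ has mass $N$, and Ornstein–Uhlenbeck parts in the velocities $v_i$. Each flow preserves $\pi_N$. Their splitting scheme converges to KIPLD0 by A2, so KIPLD0 preserves $\pi_N$ too. Integrating out the particles and velocities gives $\pi_\Theta\propto e^{-N\kappa}$. ∎

### B.2 Proof of Proposition 2

Consider any time window of length $S=T+1$, relabelled as $[0,S]$. Define the lag $l_t=W_2(\rho_t,\nu_{\theta_t})$, and set

$$
M=\max_{[0,S]}r_t,\qquad D^2=\int_0^Sh_t^2\,\mathrm dt,\qquad\bar e^{\,2}=\int_0^S|e_t|^2\,\mathrm dt,\qquad\Lambda^2=\int_0^Tl_t^2\,\mathrm dt.
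$$

*Step 1: dissipation controls the motion of the particle law.* This step is a kinetic form of the transport bound in [21]. Apply (F1) to the conditional law of $V_t$ given $X_t$. Both $W_2(\rho_t,\rho_t^x\otimes\mathcal N)$ and $\|\mathbb E[V_t|X_t]\|_{L^2}$ are then at most $\sqrt2h_t$. The marginal $\rho_t^x$ solves the continuity equation with velocity $\mathbb E[V_t|X_t=x]$. By (F2), for $s,t\in[0,S]$,

$$
W_2(\rho_s^x,\rho_t^x)\le CD,\qquad W_2(\rho_s,\rho_t)\le C(h_s+h_t+D).\tag{8}
$$

*Step 2: dissipation controls the lag.* From time $t$, couple (3) synchronously with a stationary particle whose parameter is frozen at $\theta_t$. Lemma A.1 gives

$$
W_\gamma(\rho_{t+\tau},\nu_{\theta_t})\le e^{-a\tau}W_\gamma(\rho_t,\nu_{\theta_t})+C\tau\int_t^{t+\tau}|w_u|\,\mathrm du.\tag{9}
$$

For $t\le T$ and $\tau\in(0,1]$, the triangle inequality implies

$$
(1-e^{-a\tau})W_\gamma(\rho_t,\nu_{\theta_t})\le W_\gamma(\rho_t,\rho_{t+\tau})+C\tau^2M.
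$$

Insert (8) and take the $L^2(0,T)$ norm. This gives

$$
\Lambda\le C(D/\tau+\tau M)\qquad\text{for all }\tau\in(0,1].\tag{10}
$$

*Step 3: observability controls the parameter.* By the definition of the residual,

$$
|\ddot\theta_t+\nabla\kappa(\theta_t)|\le Ll_t+|e_t|.\tag{11}
$$

Since $T\ge1$, some $s\in[0,T]$ has $l_s\le\Lambda$. Applying (9) from that time and using (5), we get

$$
l_t\le C\Big(\Lambda+\int_0^tr_u\,\mathrm du\Big)\qquad(T\le t\le S).\tag{12}
$$

Grönwall's lemma, with (11) and (12), gives $M\le C(r_0+\Lambda+\bar e)$.

Let $\vartheta$ solve (2) with initial data $(\theta_0,w_0)$. By (11), $\max_{[0,T]}|\theta-\vartheta|\le C(\Lambda+\bar e)$. Hence (5) and (8) give, for $s,t\le T$,

$$
W_2(q_{\vartheta_s},q_{\vartheta_t})\le l_s+l_t+C(\Lambda+\bar e+D).
$$

Assumption A3 now yields $br_0\le C(\Lambda+\bar e+D)$. Combining these bounds with (10),

$$
bM\le C(D/\tau+\tau M+\bar e).
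$$

Choose $\tau=cb$ small enough to absorb the middle term. Using (10) once more,

$$
M+\Lambda\le C(b^{-2}D+b^{-1}\bar e).\tag{13}
$$

*Step 4: the entropy at the end of the window.* We use a coupling by change of measure, as in [22]. By (5) and (12), there is $Z'\sim\nu_{\theta_S}$, independent of the Brownian increments after time $T$, with $\|Z'-Z_T\|_{L^2}\le C(\Lambda+M)$. Here $Z=(X,V)$ solves (3).

Let $g$ be the cubic polynomial on $[T,S]$ with $(g,\dot g)(T)=Z'-Z_T$ and $(g,\dot g)(S)=0$. The process $(X+g,V+\dot g)$ starts at $Z'$ and ends at $Z_S$. It solves (3) with the constant parameter $\theta_S$ and the additional drift

$$
u_t=\ddot g_t+\gamma\dot g_t+\nabla_xU(\theta_S,X_t+g_t)-\nabla_xU(\theta_t,X_t).
$$

This drift satisfies $|u_t|\le C(|Z'-Z_T|+M)$. Without it, the process would remain at law $\nu_{\theta_S}$. Apply (F4) conditionally on $(Z_T,Z')$, and use convexity of relative entropy. We obtain $\mathrm{KL}(\rho_S|\nu_{\theta_S})\le C(\Lambda+M)^2$, so by (13),

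$$
\mathcal F_S\le C(b^{-4}D^2+b^{-2}\bar e^{\,2}).\tag{14}
$$

*Step 5: iteration.* Lemma A.2, (13) and Young's inequality give

$$
\mathcal F_S+2\gamma D^2\le\mathcal F_0+\sqrt S\,M\bar e\le\mathcal F_0+\gamma D^2+Cb^{-4}\bar e^{\,2}.
$$

Together with (14), this gives

$$
(1+cb^4)\mathcal F_S\le\mathcal F_0+Cb^{-4}\bar e^{\,2}.
$$

Within a window, Lemma A.2 and $|w_t|^2\le2\mathcal F_t$ give $\mathcal F_t\le2\mathcal F_0+C\int_0^t|e_s|^2\mathrm ds$. Iterating over consecutive windows proves the proposition. ∎

### B.3 Proof of Theorem 1

Decrease $c$ so that $\lambda=cb^4\le\min(a,1)$. Couple the initial state with $(\bar Z_0^i)$ so as to attain $R_0$. Let $\theta$ be the interpolated parameter path, and define

$$
u(t)=\mathbb Er_t^2,\qquad m(t)=\frac1N\sum_i\mathbb E|Z_t^i-\bar Z_t^i[\theta]|^2,
$$

$$
\omega(t)=\mathbb E|\theta_t-\theta_{t_-}|^2+\frac1N\sum_i\mathbb E|X_t^i-X^i_{t_-}|^2.
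$$

Write $I_\alpha f(t)=\int_0^te^{-\alpha(t-s)}f(s)\,\mathrm ds$.

Apply Proposition 2 to each realisation of $\theta$, with $\rho_t=\rho_t[\theta]$. By (5), $\mathcal F_0\le Cr_0^2$. The residual satisfies $\mathbb E|e_t|^2\le C(\mathbb E|G_t(\theta)|^2+m+\omega)$. Lemma A.3 therefore gives

$$
u\le CR_0^2e^{-\lambda t}+\frac C\lambda I_\lambda\Big[\delta^2(u+I_au)+\frac{d_\theta}{\delta^2N}+m+\omega\Big].\tag{15}
$$

Two applications of Lemma A.1 give

$$
m\le CR_0^2e^{-2at}+CI_a\omega,\qquad\frac1N\sum_i\mathbb E|Z_t^i-\bar Z_t^i[0]|^2\le2m+CI_au.\tag{16}
$$

The particles $\bar Z^i[0]$, driven by the zero path, are stationary. Thus $\mathbb E|\bar V_t^i[0]|^2=d_x$, and

$$
\omega(t)\le C\eta\int_{t_-}^t(d_x+u+m+I_au)(s)\,\mathrm ds.\tag{17}
$$

To close these inequalities, set

$$
\Xi(t)=\lambda^{-2}\big(R_0^2e^{-\lambda t/2}+\eta^2d_x\big)+\lambda^{-4}d_\theta/N,\qquad\|f\|_\Xi=\sup_{t\le t_1}\frac{f(t)}{\Xi(t)}.
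$$

For $t_1<\infty$, the norms of $u,m,\omega$ are finite. Since $\Xi(s)\le e^{\lambda(t-s)/2}\Xi(t)$ for $s\le t$, the operators $I_a$ and $I_\lambda$ have norms at most $2/a$ and $2/\lambda$.

For $\eta$ below a constant, (16) and (17) imply

$$
\|m\|_\Xi+\|\omega\|_\Xi\le C\lambda^2+C\eta^2\|u\|_\Xi.
$$

Inserting this in (15),

$$
\|u\|_\Xi\le C+C\lambda^2\delta^{-2}+C\lambda^{-2}(\delta^2+\eta^2)\|u\|_\Xi.
$$

Take $\delta=c'\lambda$ and $\eta\le c'\lambda$, with $c'$ small enough that the last coefficient is at most $1/2$. Then $u+m\le C\Xi$, with $C$ independent of $t_1$. ∎

### B.4 Proof of Theorem 2

We combine a local bound on the derivative of the flow with a Lyapunov weight, in the spirit of [23]. Let $\mathbf Z_t(z)$ be the full state and $J_t(z)$ its derivative in $z$. In the operator norm of $\|\cdot\|_N$, we have $\|J_t\|\le e^{Ct}$. Define the 1-Lipschitz function

$$
\ell(z)=\Big(|\theta|^2+|w|^2+W_2^2\big(N^{-1}\textstyle\sum_i\delta_{z^i},\nu_\star\big)\Big)^{1/2}.
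$$

*Step 1: a Lyapunov bound.* Relabel the initial particles so as to match the sample $(\bar Z_0^i)$ optimally. This does not change the law of $\ell(\mathbf Z_t)$ or of $\|J_t\|$. The empirical measure of an i.i.d. sample converges in mean square for $W_2$, so $R_0\le\ell(z)+o(1)$ as $N\to\infty$. Appendix B.3 and (16) give

$$
\mathbb E\Big[r_t^2+\frac1N\sum_i|Z_t^i-\bar Z_t^i[0]|^2\Big]\le Ke^{-\lambda t/2}\ell(z)^2+o(1).\tag{18}
$$

Moreover, $\ell(\mathbf Z_t)$ is $Ce^{Ct}N^{-1/2}$-Lipschitz along Cameron–Martin shifts. By (F1), for fixed $t$ and $p$,

$$
\|\ell(\mathbf Z_t)\|_{L^{2p}}\le Ke^{-\lambda t/4}\ell(z)+o(1).\tag{19}
$$

The error is uniform in $z$, and $K$ does not depend on $p$.

*Step 2: contraction near equilibrium.* Fix $t_1$, and let $N\to\infty$ along states with $\ell(z)\to0$. Take a unit initial tangent vector, and let $\alpha_t$ be the $\theta$-component of its image under $J_t$. Solving for the particle components gives

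$$
\ddot\alpha_t+A_N(t)\alpha_t-\int_0^t\Gamma_N(t,s)\alpha_s\,\mathrm ds=f_t,\qquad|f_t|\le Ce^{-at},
$$

where

$$
A_N(t)=\frac1N\sum_iH^i_{\theta\theta}(t),\qquad\Gamma_N(t,s)=\frac1N\sum_iH^i_{\theta x}(t)\Phi^i(t,s)H^i_{x\theta}(s).
$$

Here $H^i(t)=\nabla^2U(\theta_t,X_t^i)$, and $\Phi^i$ is the velocity-to-position block of the propagator in Lemma A.1 with coefficient $H^i_{xx}$.

The Hessian is bounded and continuous, and $\Phi^i$ is Lipschitz in its coefficient for the $L^1(0,t_1)$ norm. By (18), we may therefore replace $H^i(t)$ by $\nabla^2U(0,\bar X_t^i[0])$ with an error that vanishes in mean square on average over $i$. The law of large numbers then gives $A_N\to A$ and $\Gamma_N\to\Gamma$ in $L^2$ of time and probability. The limits are the corresponding expectations for one stationary particle.

For any $C^2$ path $\alpha$, the residual of $\epsilon\alpha$ with $\rho_0=\nu_\star$, divided by $\epsilon$, converges boundedly on $[0,t_1]$ as $\epsilon\to0$. Its limit is

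$$
\mathcal L\alpha(t)=\ddot\alpha_t+A\alpha_t-\int_0^t\Gamma(t,s)\alpha_s\,\mathrm ds.
$$

Proposition 2 thus implies

$$
|\alpha_t|^2+|\dot\alpha_t|^2\le Ce^{-\lambda t}(|\alpha_0|^2+|\dot\alpha_0|^2)+C\lambda^{-1}I_\lambda\big[|\mathcal L\alpha|^2\big](t).
$$

For our tangent paths, $\mathcal L\alpha-f\to0$ in $L^2(0,t_1)$ in probability, uniformly over unit initial vectors. Lemma A.1 controls the particle components, so

$$
\|J_{t_1}(z)\|\le Ke^{-\lambda t_1/2}+o_{\mathbb P}(1),\tag{20}
$$

with $K$ independent of $t_1$.

*Step 3: a global bound.* Fix $t_1$ so that the exponential coefficients in (19) and (20) are at most $1/4$. Since $J_{t_1}$ is bounded, there is $\delta>0$ such that $\mathbb E\|J_{t_1}(z)\|^4\le1/9$ whenever $\ell(z)\le\delta$ and $N$ is large.

Let $\Psi=(1+\ell/\delta)^p$. By Cauchy–Schwarz and (19),

$$
\mathbb E\big[\|J_{t_1}\|^2\Psi(\mathbf Z_{t_1})\big]\le\big(\mathbb E\|J_{t_1}\|^4\big)^{1/2}\Big(1+\frac{\ell(z)}{4\delta}+o(1)\Big)^p.
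$$

For large $N$, the right side is at most $\frac12\Psi(z)$ if $\ell(z)\le\delta$, and at most $e^{2Ct_1}(2/3)^p\Psi(z)$ otherwise. Choose $p\ge2$, and then $N_0$, so that it is at most $\frac12\Psi(z)$ in both cases.

The Markov property and the chain rule give $\mathbb E\|J_{nt_1}(z)\|^2\le2^{-n}\Psi(z)$. Integrating along the segment from $z$ to $z'$,

$$
\mathbb E\big[\|\mathbf Z_t(z)-\mathbf Z_t(z')\|_N^2\big]^{1/2}\le Ke^{-\lambda_0t}(1+\|z\|_N+\|z'\|_N)^p.
$$

Take $z'\sim\pi_N$. The moments of $\|z'\|_N$ are bounded uniformly in $N$, by $\kappa\asymp|\theta|^2$, (5) and (F1). Proposition 1 completes the proof. ∎

### B.5 Proof of Theorem 3

Sufficiency follows from Theorem 1. For necessity we use the following lemma.

**Lemma B.1.** *Let $r_n>0$. Suppose that $|\theta_n|+|\theta_n'|=\mathcal O(r_n)$ and $W_2(q_{\theta_n},q_{\theta_n'})=o(r_n)$. Then*

$$
\Delta_n:=\|\nabla_xU(\theta_n',\cdot)-\nabla_xU(\theta_n,\cdot)\|_{L^2(q_{\theta_n})}=o(r_n).
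$$

*Proof.* It suffices to argue along subsequences, so assume $r_n\to r\in[0,\infty]$.

If $r=\infty$, use $\int|\nabla_xU|^2\mathrm dq_\theta=\int\Delta_xU\,\mathrm dq_\theta\le Ld_x$. This gives $\Delta_n\le2\sqrt{Ld_x}+LW_2(q_{\theta_n},q_{\theta_n'})=o(r_n)$.

If $0<r<\infty$, assume $(\theta_n,\theta_n')\to(\theta,\theta')$. Then $q_\theta=q_{\theta'}$, so $\nabla_xU(\theta,\cdot)=\nabla_xU(\theta',\cdot)$. By A2, $\Delta_n\to0$.

If $r=0$, assume $(\theta_n'-\theta_n)/r_n\to u$. For $f\in C_c^\infty$, the map $\theta\mapsto\int f\,\mathrm dq_\theta$ is $C^1$ with gradient $-\mathrm{Cov}_{q_\theta}(f,\nabla_\theta U)$. The hypothesis forces $\mathrm{Cov}_{q_0}(f,\langle u,\nabla_\theta U(0,\cdot)\rangle)=0$ for all such $f$. Hence $\nabla^2_{x\theta}U(0,\cdot)u=0$. The functions $r_n^{-1}[\nabla_xU(\theta_n',\cdot)-\nabla_xU(\theta_n,\cdot)]$ are uniformly bounded and tend to zero locally uniformly. Tightness of $(q_{\theta_n})$ finishes the proof. ∎

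Under A2, the parameter of KIPLD0 converges in $L^2$ to that of the mean-field system on bounded time intervals. This is the usual synchronous coupling and Grönwall argument, as in [5]. Thus (4) bounds the mean-field solution.

Let $\vartheta$ solve (2), and put $r^2=|\vartheta_0|^2+|\dot\vartheta_0|^2$. Conservation of energy gives $|\vartheta_t|+|\dot\vartheta_t|\asymp r$ at all times. Since $|\ddot\vartheta|\le C|\vartheta|$, the maximum of $|\vartheta|$ on any unit interval is at least $c_0r$, where $c_0$ depends only on $\mu$ and $L$.

Let $\theta$ be the mean-field solution started from $(\vartheta_0,\dot\vartheta_0,\nu_{\vartheta_0})$. By (4) and (5), $|\theta_t|\le Ke^{-\lambda t}r$. Hence there is $T\ge1$, independent of $\vartheta$, such that

$$
\max_{[0,T]}|\theta-\vartheta|\ge c_0r/2.\tag{21}
$$

Suppose that A3 fails for this $T$ and every $b$. Then there are solutions $\vartheta^n$, of sizes $r_n>0$, whose double integrals are $o(r_n^2)$. The function $(s,t)\mapsto W_2(q_{\vartheta_s^n},q_{\vartheta_t^n})$ is $Cr_n$-Lipschitz, so its maximum on $[0,T]^2$ is $o(r_n)$.

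Pair $\vartheta^n$ with a stationary particle whose parameter is frozen at $\vartheta_0^n$. This pair solves the mean-field equations up to two errors. The error in the parameter equation is at most $LW_2(q_{\vartheta_t^n},q_{\vartheta_0^n})=o(r_n)$. The error in the velocity equation is $o(r_n)$ in $L^2$, uniformly in $t\le T$, by Lemma B.1. Synchronous coupling and Grönwall's lemma give $\max_{[0,T]}|\theta^n-\vartheta^n|=o(r_n)$, contradicting (21). ∎

### B.6 Proof of Theorem 4

*Step 1: the model.* Identify $\mathbb R^2$ with $\mathbb C$, and write $\theta\in\mathbb C$ and $x=(x_1,x_2)\in\mathbb C^2$. Inner products are real. Fix a smooth $\chi:[0,\infty)\to[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$.

Let $\epsilon$ be a small absolute constant and $k$ a large integer. Set $\beta=\epsilon/k$ and $R=k^2$, and let $g(re^{\mathrm i\phi})=re^{\mathrm ik\phi}$. Let $\mathsf s(u)=R\tanh(u/R)$ act on each real coordinate. Define

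$$
P(\theta,x_1)=\beta\langle x_1,g(\theta)\rangle\,\chi(k|x_1|/|\theta|),\qquad P(0,x_1)=0,
$$

$$
U_k=\tfrac12(|\theta|^2+|x|^2)-(1-\chi(|\theta|))P(\theta,x_1)-\epsilon\langle\mathsf s(\theta),\mathsf s(x_2)\rangle.
$$

The function $P$ is homogeneous of degree two and smooth away from the origin. On its support $|x_1|\le2|\theta|/k$, so

$$
|\nabla^jP|\le C\epsilon(|\theta|/k)^{2-j}\qquad(j=0,1,2).
$$

Hence $U_k$ is smooth and $\|\nabla^2U_k-I\|\le C\epsilon\le1/2$, uniformly in $k$.

The symmetry $(\theta,x_1,x_2)\mapsto(-\theta,(-1)^kx_1,-x_2)$ gives $\theta_\star=0$. By (5), $|\nabla\kappa(\theta)-\theta|\le C\epsilon|\theta|$. Let $\vartheta$ solve (2), with $r^2=|\vartheta_0|^2+|\dot\vartheta_0|^2$. On $[0,2\pi]$, it is within $C\epsilon r$ in $C^1$ of the ellipse $\vartheta_0\cos t+\dot\vartheta_0\sin t$.

*Step 2: small orbits are observable.* Suppose that $|\vartheta_t|\le R$ on $[0,2\pi]$. The identity $\int\langle x_2,\nabla_{x_2}U_k\rangle\mathrm dq_\theta=2$ gives $\int|x_2|^2\mathrm dq_\theta\le CR^2$. By Markov's inequality, the diagonal matrix $\int\nabla\mathsf s(x_2)\,\mathrm dq_\theta$ is at least $cI$.

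Since $\int\nabla_{x_2}U_k(\theta,\cdot)\,\mathrm dq_\theta=0$ for every $\theta$, we obtain, for $|\theta|,|\theta'|\le R$,

$$
LW_2(q_\theta,q_{\theta'})\ge\Big|\int\nabla_{x_2}U_k(\theta',\cdot)\,\mathrm dq_\theta\Big|\ge c\epsilon|\mathsf s(\theta)-\mathsf s(\theta')|\ge c\epsilon|\theta-\theta'|.
$$

By (24) below, the double integral in A3 is at least $c\epsilon^2r^2$.

*Step 3: large orbits are observable.* Otherwise $r\ge cR$. The gradient $\nabla_{x_1}U_k$ at $x_1=\beta g(\theta)$ vanishes for $|\theta|\ge2$ and is bounded for $|\theta|\le2$. By strong convexity, the posterior mean of $x_1$ is within $C$ of $\beta g(\theta)$. Therefore

$$
W_2(q_\theta,q_{\theta'})\ge\beta|g(\theta)-g(\theta')|-C.\tag{22}
$$

We claim that $\iint|g(\vartheta_s)-g(\vartheta_t)|^2\ge cr^2$, with both integrals over $[0,2\pi]$. If the minor axis of the ellipse is at most half its major axis, this follows from $|g(\theta)-g(\theta')|\ge\big||\theta|-|\theta'|\big|$, for $\epsilon$ small.

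In the other case $|\vartheta_t|\asymp r$, and the argument $\phi_t$ of $\vartheta_t$ satisfies $|\dot\phi|\ge c$ and $|\ddot\phi|\le C$. Integration by parts gives $|\int g(\vartheta_t)\,\mathrm dt|\le Cr/k$. For large $k$,

$$
\iint|g(\vartheta_s)-g(\vartheta_t)|^2=4\pi\int|\vartheta_t|^2\,\mathrm dt-2\Big|\int g(\vartheta_t)\,\mathrm dt\Big|^2\ge cr^2.
$$

This proves the claim. Since $\beta r\ge c\epsilon k$, the constant in (22) can be absorbed for large $k$. Thus A3 holds with $T=2\pi$ and $b_k=c/k$.

*Step 4: a slowly decaying orbit.* Let $U^\infty=\frac12(|\theta|^2+|x|^2)-P$, and consider

$$
\ddot\theta=-\nabla_\theta U^\infty,\qquad\ddot x+2\dot x=-\nabla_xU^\infty.\tag{23}
$$

For $z=-\alpha+\mathrm i\omega$ with $|z-\mathrm i|\le1/2$, put $\sigma=-\alpha+\mathrm ik\omega$ and $\zeta=(1+\sigma)^{-2}$. Try

$$
\theta_t^\circ=e^{zt},\qquad x_t^\circ=(\beta\zeta e^{\sigma t},0).
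$$

The cutoff in $P$ equals $1$ near this orbit, and $g(\theta_t^\circ)=e^{\sigma t}$. Hence the second equation in (23) holds. In polar coordinates, $\nabla_\theta=e^{\mathrm i\phi}(\partial_r+\mathrm ir^{-1}\partial_\phi)$, so the first equation becomes

$$
z^2+1=E(z),\qquad E(z)=\beta^2(\operatorname{Re}\zeta+\mathrm ik\operatorname{Im}\zeta).
$$

On the disc, $|\zeta|\le4k^{-2}$ and $|\operatorname{Im}\zeta|=2(1-\alpha)k\omega/|1+\sigma|^4\le Ck^{-3}$. Thus $|E(z)|\le Ck^{-4}$. The continuous map $z\mapsto\mathrm i\sqrt{1-E(z)}$ sends the disc into $\{|z-\mathrm i|\le Ck^{-4}\}$. Brouwer's theorem gives a solution with $|\alpha|\le Ck^{-4}$.

By homogeneity, $A(\theta^\circ,x^\circ)$ solves (23) for every $A>0$. Start the mean-field system of $U_k$ from the corresponding positions and velocities. The difference $\nabla U_k-\nabla U^\infty$ is bounded, and the noise does not scale with $A$. Grönwall's lemma therefore bounds $|\theta_t-A\theta_t^\circ|$ independently of $A$, for each fixed $t$.

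Divide (4) by $A$ and let $A\to\infty$. We obtain $e^{-\alpha t}\le Ke^{-\lambda t}$ for all $t$, so $\lambda\le\alpha\le Ck^{-4}\le Cb_k^4$. ∎

### B.7 Proof of Proposition 3

For part 1, it suffices to show that solutions of (2) satisfy

$$
\int_0^1\!\!\int_0^1|\vartheta_s-\vartheta_t|^2\,\mathrm ds\,\mathrm dt\ge c(|\vartheta_0|^2+|\dot\vartheta_0|^2).\tag{24}
$$

Let $\bar\vartheta$ be the mean of $\vartheta$ on $[0,1]$, and put $\sigma=\|\vartheta-\bar\vartheta\|_{L^2(0,1)}$. The left side of (24) is $2\sigma^2$. For a fixed $\varphi\in C_c^\infty(0,1)$ of integral one,

$$
\Big|\int\varphi\,\nabla\kappa(\vartheta)\,\mathrm dt\Big|=\Big|\int\varphi''\,(\vartheta-\bar\vartheta)\,\mathrm dt\Big|\le C\sigma.
$$

The function $\kappa$ is $\mu$-strongly convex [6, Proposition 2] and has a Lipschitz gradient. Hence $\mu|\bar\vartheta|\le|\nabla\kappa(\bar\vartheta)|\le C\sigma$. It follows that $\|\vartheta\|_{L^2}+\|\ddot\vartheta\|_{L^2}\le C\sigma$. The embedding $H^2(0,1)\subset C^1[0,1]$ gives (24).

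For part 2, integration by parts gives $\int\nabla f\,\mathrm dq_\theta=B\theta$. Since $\nabla f$ is $L$-Lipschitz, $|B(\theta-\theta')|\le LW_2(q_\theta,q_{\theta'})$.

For part 3, the posteriors are translates of one Gaussian. Thus $W_2(q_\theta,q_{\theta'})=|M(\theta-\theta')|$, where $M=(\nabla_x^2U)^{-1}\nabla^2_{x\theta}U$. The left side of A3 is a quadratic form in $(\vartheta_0,\dot\vartheta_0)$, and it vanishes exactly when $M\vartheta_t$ is constant.

Write $\nabla^2\kappa=\sum_j\omega_j^2\Pi_j$, with distinct $\omega_j>0$ and spectral projections $\Pi_j$. The functions $1$, $\cos\omega_jt$ and $\sin\omega_jt$ are linearly independent. Hence $M\vartheta_t$ is constant exactly when $M\Pi_j\vartheta_0=M\Pi_j\dot\vartheta_0=0$ for all $j$. The form is therefore positive definite if and only if $M$ is injective on each eigenspace. ∎
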